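# A sharp threshold for T-Sylvester preconditioning of stiff delay Lyapunov equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jarlebring and Poloni solve the delay Lyapunov equation of $\dot x(t)=A_0x(t)+A_1x(t-\tau)$ with a Krylov method, preconditioned by the problem with $A_1=0$. We determine how small $A_1$ must be for this method to work when $A_0$ is stiff, assuming exact arithmetic and a zero initial guess. Let $A_0\in\mathbb R^{n\times n}$ be normal, with eigenvalues whose real parts lie in $[-b,-a]$, where $a,\tau>0$ are fixed and $b\to\infty$. The critical size of $\|A_1\|$ is
$$\beta_*=2(ab^2)^{1/3}e^{-\tau(b-a)/6}.$$
Over all such systems with $\|A_1\|\le\theta^{1/3}\beta_*$, where $\theta<1$ is fixed, the worst-case asymptotic convergence factor of GMRES tends to $2\sqrt\theta/(1+\theta)$. For each fixed $\theta>1$, an explicit stable system retains two thirds of its residual for a number of iterations proportional to $n$. For nonnormal dissipative $A_0$ the threshold is the same up to a constant factor. We also consider the discretized one-dimensional heat equation with a point observation and an arbitrarily weak delayed feedback. For almost every delay, the relative preconditioned residual after $n^2/4$ iterations is $1-O(1/n)$, although the linear system has only $n^2$ unknowns.

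## 1. Introduction

Let $A_0,A_1\in\mathbb R^{n\times n}$ and $\tau>0$, and suppose that the time-delay system
$$\dot x(t)=A_0x(t)+A_1x(t-\tau),\qquad y(t)=C_0x(t)\tag{1}$$
is exponentially stable. Its delay Lyapunov matrix for a symmetric weight $W$, typically $W=C_0^TC_0$, is the unique continuous solution $U:[-\tau,\tau]\to\mathbb R^{n\times n}$ of
$$\begin{aligned}U'(t)&=U(t)A_0+U(t-\tau)A_1\quad(t>0),\qquad U(-t)=U(t)^T,\\ -W&=U(0)A_0+A_0^TU(0)+U(\tau)^TA_1+A_1^TU(\tau).\end{aligned}\tag{2}$$
This matrix is used to construct Lyapunov functionals [9], to compute $\mathcal H_2$ norms [8] and to reduce models [6].

Jarlebring and Poloni [7] rewrite (2) as a linear system for the $n^2$ entries of $U(\tau/2)$ and solve it with GMRES or BiCGStab. Their preconditioner is the same system with $A_1=0$. It amounts to a T-Sylvester equation, which can be solved in $O(n^3)$ operations [2]. They prove that the preconditioned operator is $I+O(\|A_1\|)$, where the constant produced by the proof contains the factor $e^{2\tau\|A_0\|}$. On a damped wave equation they observe nearly grid-independent iteration counts. They also report poor performance in some experiments where $A_0$ has very negative eigenvalues, even for small $A_1$.

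Later work has developed other methods. Michiels and Zhou [10] combine a spectral discretization with Krylov projection and regard [7] as complementary to their approach. Recent methods for $\mathcal H_2$ norms and balanced truncation use Lanczos tau approximations [12] and operator ADI iterations [14]. To our knowledge, the estimate in [7] is still the only convergence estimate for the T-Sylvester preconditioner, and no lower bound is known.

In this paper we determine how far that estimate can be improved for stiff systems. We work with the class
$$aI\preceq-\tfrac12(A_0+A_0^T)\preceq bI,\qquad \|A_1\|\le\beta,\qquad 0<a\le b,\quad\beta>0,\tag{3}$$
and we put
$$\beta_*:=2(ab^2)^{1/3}e^{-\tau(b-a)/6},\qquad \theta:=(\beta/\beta_*)^3,\qquad \varrho(\theta):=\frac{2\sqrt\theta}{1+\theta}.\tag{4}$$
The *stiff limit* is $b\to\infty$ with $a$, $\tau$ and $\theta$ fixed. Our results are as follows.

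- For normal $A_0$ and $\theta<1$, the worst-case convergence factor tends to $\varrho(\theta)$ in the stiff limit. For $\theta>1$, an explicit example stagnates for $\Omega(n)$ iterations (Theorems 5 and 6). For symmetric negative definite $A_0$, the admissible size $e^{-2\tau\|A_0\|}$ of $\|A_1\|$ can thus be raised to $e^{-\tau\|A_0\|/6}$, up to algebraic factors, and no further.
- Without normality, convergence is still independent of $n$ when $\beta$ and $\theta$ lie below constants depending only on $a$ and $\tau$ (Theorem 2).
- In the stiff limit, no preconditioner chosen without knowledge of $A_1$ keeps the condition number below $4\theta$ on the whole class (Corollary 7).
- For a discretized heat equation with a fixed, arbitrarily weak delayed feedback, the iteration stagnates for $n/2$ steps for every delay, and for $n^2/4$ steps for almost every delay (Theorem 8).

Several ideas that we use are classical. Single shooting is known to be sensitive when growing and decaying modes coexist [1]. GMRES stagnates on matrices such as the cyclic shift, whose eigenvalues surround the origin [11], and general matrices admit arbitrary nonincreasing convergence curves [4]. Large triangular Toeplitz matrices are governed by their symbols [13], and convergence factors are obtained from conformal maps [3]. Our contribution is to identify the operators that arise from (2) in the stiff limit, which gives upper and lower bounds that meet.

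Section 2 derives a formula for the preconditioned operator. Section 3 contains the upper bounds and Section 4 the examples. One technical proof is deferred to the appendix.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\kappa$ for the condition number. The transpose $X^T$ involves no conjugation, even when $X$ is complex. The set of polynomials $p$ of degree at most $k$ with $p(0)=1$ is $\mathbb P_k$. Constants denoted by $C$ may change from line to line.

## 2. Reformulation of the preconditioned equation

Throughout the paper,
$$A:=-A_0,\qquad B:=A_1,\qquad h:=\tau/2 .$$
Under (3) we have $\|e^{tA}\|\le e^{tb}$ and $\|e^{-tA}\|\le e^{-ta}$ for $t\ge0$, and (4) reads
$$\beta^3e^{h(b-a)}=8ab^2\theta .\tag{5}$$
If $\beta<a$, then (1) is exponentially stable for every delay. Indeed, a characteristic root with $\operatorname{Re}\lambda\ge0$ would satisfy $\operatorname{Re}\lambda\le-a+\beta<0$.

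We recall the construction in [7]. Given $X$, let $Z_1,Z_2$ solve
$$Z_1'=-Z_1A+Z_2^TB,\qquad Z_2'=Z_2A-Z_1^TB,\qquad Z_1(0)=Z_2(0)=X .\tag{6}$$
For a parameter $c\neq0$, define
$$\begin{aligned}T(Y)&:=-A^TY-Y^TA+c(Y-Y^T),\\ L_c(X)&:=T(Z_2(h))+B^TZ_1(h)+Z_1(h)^TB,\qquad \tilde L_c(X):=T(Xe^{hA}).\end{aligned}$$
For an exponentially stable system, $U(\tau/2)$ is the unique solution of $L_c(X)=-W$ [7, Section 2]. The preconditioned equation is $P(X)=R_0$, where
$$P:=\tilde L_c^{-1}L_c,\qquad R_0:=\tilde L_c^{-1}(-W).$$
We study the GMRES residual for the zero initial guess,
$$r_k:=\min_{p\in\mathbb P_k}\|p(P)R_0\|_F .$$
Since the data are real, real and complex polynomials give the same minimum. A lower bound on $r_k$ applies to every iterate in $\operatorname{span}\{R_0,\dots,P^{k-1}R_0\}$. It therefore also covers restarted GMRES and BiCGStab, with $k$ counting applications of $P$.

Let
$$\mathcal S(Y):=\int_0^\infty e^{-sA^T}Ye^{-sA}\,ds .$$
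Then $A^T\mathcal S(Y)+\mathcal S(Y)A=Y$ and $\mathcal S(Y)^T=\mathcal S(Y^T)$. The norm of $\mathcal S$ is at most $1/(2a)$ for both matrix norms, and
$$\int_0^te^{-sA^T}Ye^{-sA}\,ds=\mathcal S(Y)-e^{-tA^T}\mathcal S(Y)e^{-tA}.\tag{7}$$
Variation of constants turns (6) into
$$\begin{aligned}Z_1(t)&=Xe^{-tA}+\int_0^tZ_2(s)^TBe^{-(t-s)A}\,ds,\\ Z_2(t)&=Xe^{tA}-\int_0^tZ_1(s)^TBe^{(t-s)A}\,ds .\end{aligned}\tag{8}$$

**Lemma 1.** *Under (3), $\tilde L_c$ is invertible, $R_0=\mathcal S(W)e^{-hA}$, and*
$$\begin{aligned}P(X)&=\Big[Z_2(h)-\mathcal S\big(B^TZ_1(h)+Z_1(h)^TB\big)\Big]e^{-hA}\\ &=X-\int_0^hZ_1(s)^TBe^{-sA}\,ds-\mathcal S\big(B^TZ_1(h)+Z_1(h)^TB\big)e^{-hA}.\end{aligned}\tag{9}$$
*In particular, the iteration does not depend on $c$.*

*Proof.* Suppose that $T(Y)=G$ is symmetric. The skew-symmetric part of this equation gives $Y=Y^T$, and the symmetric part then gives $Y=-\mathcal S(G)$. Taking $G=0$ shows that $T$ is invertible. The formulas follow from $\tilde L_c^{-1}(G)=T^{-1}(G)e^{-hA}$ and (8). ∎

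We also use (8) and (9) to define $P$ for complex $X$ and $B$.

## 3. Convergence

### 3.1. A sufficient condition

Our first bound requires no normality and no bound on the skew-symmetric part of $A_0$.

**Theorem 2 (Sufficient condition).** *For all $a,\tau>0$ there is a constant $C_1$ with the following property. If (3) holds and $q:=C_1(\beta+\sqrt\theta)<1$, then $r_k\le q^k\|W\|_F/a$ for all $k$.*

*Proof.* Constants in this proof depend only on $a$ and $\tau$. Put $\epsilon:=\beta/a+\sqrt\theta$, which we may assume small, and $\delta:=\beta/(b\epsilon)\le1$. By (5),
$$\beta\le a\epsilon,\qquad \beta/b=\epsilon\delta,\qquad \beta^2\delta e^{hb}/b=8ae^{ha}\theta/\epsilon\le C\epsilon .\tag{10}$$
We use the norm
$$\|X\|_\omega:=\max_{0\le t\le h}\frac{\|Xe^{tA}\|_F}{\omega(t)},\qquad \omega(t):=1+\delta e^{tb},$$
which satisfies $\|X\|_F\le2\|X\|_\omega$.

Let $\|X\|_\omega\le1$ and $m:=\max_{[0,h]}\|Z_2(t)\|_F/\omega(t)$. The first equation in (8) gives
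$$\|Z_1(t)\|_F\le C(1+m)\big(1+\beta\delta e^{tb}/b\big).$$
For $t\in[0,h]$, splitting the following integral at $s=t$ and using (10) yields
$$\begin{aligned}J(t)&:=\beta\int_0^h\|Z_1(s)\|_F\,\|e^{(t-s)A}\|\,ds\\ &\le C(1+m)\Big[\beta\Big(h+\frac{e^{tb}}b\Big)+\frac{\beta^2\delta}b\Big(he^{tb}+\frac{e^{hb}}b\Big)\Big]\le C(1+m)\,\epsilon\,\omega(t).\end{aligned}$$
The second equation in (8) now gives $m\le1+C(1+m)\epsilon$, so $m\le3$ for small $\epsilon$. By (9) and (10),
$$\|(P(X)-X)e^{tA}\|_F\le J(t)+\frac\beta a\|Z_1(h)\|_F\le C\epsilon\,\omega(t).$$
Thus $\|P-I\|_\omega\le C\epsilon$. Since $\|R_0\|_\omega\le\|W\|_F/(2a)$, the polynomial $(1-z)^k$ gives the result. ∎

The theorem applies to the wave example in [7, Section 4.2] when the feedback is weak. In that example
$$A_0=\begin{bmatrix}0&I\\-K&-I\end{bmatrix},\qquad A_1=\begin{bmatrix}0&0\\D&0\end{bmatrix},$$
where $K\succeq16I$ is the negative discrete Laplacian. The matrix $D$ is a central difference multiplied by a coefficient bounded by $|f_0|$, so $D^TD\preceq f_0^2K$. Let
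$$S=\begin{bmatrix}(K-I/4)^{1/2}&0\\ I/2&I\end{bmatrix}.$$
The matrices $SA_iS^{-1}$ satisfy (3) with $a=b=1/2$ and $\beta=2|f_0|$. By Lemma 1, this change of basis transforms the whole iteration by $X\mapsto S^{-T}XS^{-1}$. Hence $r_k\le2\kappa(S)^2\,2^{-k}\|W\|_F$ on every grid, provided that $|f_0|$ is below a constant depending only on $\tau$.

### 3.2. The stiff limit

Now let $A$ be normal. Let $\Pi_f$ be its spectral projector for the eigenvalues with real part greater than $b/2$, and let $\Pi_s:=I-\Pi_f$. These projectors are real and symmetric, and they commute with $A$ and $A^T$. With $\eta:=\beta/b$, we split a matrix into slow and fast columns:
$$X=x+\eta y,\qquad x=x\Pi_s,\qquad y=y\Pi_f,\qquad \|X\|_*:=\max(\|x\|,\|y\|).$$
The two parts interact through the operators
$$\begin{aligned}\mathcal Mx&:=-\eta^{-1}\mathcal S(x^TB)\Pi_f,\\ \mathcal Ny&:=-\eta\,\mathcal S\big(B^TH(y)+H(y)^TB\big)e^{-hA}\Pi_s,\qquad H(y):=e^{hA^T}\mathcal S(y^TB).\end{aligned}\tag{11}$$

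**Lemma 3.** *Fix $a,\tau,\theta>0$. Let $A$ be real and normal, let $B$ be real or complex, and assume (3). Define*
$$\hat P(x,y):=\big(x+\mathcal N(y+\mathcal Mx),\ y+\mathcal Mx\big).$$
*In the stiff limit, uniformly in $n$, $A$ and $B$,*
$$\|P-\hat P\|_*=O(1/b),\qquad\|\mathcal M\|\le2,\qquad\|\mathcal N\|\le16\theta,\qquad\|\mathcal N\mathcal M\|\le4\theta+O(1/b).$$
*The last three norms are induced by the spectral norm.*

The proof is given in Appendix A. The lemma explains the exponent $1/6$ in (4). A passage from the slow columns to the fast ones and back involves three factors $B$ and an amplification by $e^{\tau(b-a)/2}$.

### 3.3. The convergence factor

An eigenvalue $g$ of $\mathcal N\mathcal M$ gives eigenvalues $\mu$ of $\hat P$ through $(\mu-1)^2=g\mu$. We therefore introduce
$$\Omega_\theta:=\{\mu\in\mathbb C:|\mu-1|^2\le4\theta|\mu|\},\qquad \varepsilon_k(\theta):=\min_{p\in\mathbb P_k}\max_{\Omega_\theta}|p| .$$
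This set contains the whole unit circle exactly when $\theta\ge1$.

**Lemma 4.** *For $0<\theta<1$, the set $\Omega_\theta$ is bounded by an analytic Jordan curve, $\varepsilon_k(\theta)\ge\varrho(\theta)^k$, and $\varepsilon_k(\theta)^{1/k}\to\varrho(\theta)$.*

*Proof.* We use the following classical fact [3]. Let $\Omega$ be a compact Jordan region with $0\notin\Omega$, and let $\Psi$ map its exterior conformally onto the unit disk, with $\Psi(\infty)=0$. Then $\min_{\mathbb P_k}\max_\Omega|p|$ is at least $|\Psi(0)|^k$, and its $k$th root tends to $|\Psi(0)|$.

Put $w=(\mu+1)/(\mu-1)$ and $u=\theta(w^2-1)=4\theta\mu/(\mu-1)^2$. The exterior of $\Omega_\theta$ is given by $|u|<1$. The function
$$\Phi(w):=\frac{\sqrt\theta\,w}{\sqrt{1+\theta u}}\qquad\text{satisfies}\qquad\Phi^2=\frac{u+\theta}{1+\theta u}.$$
It is analytic and odd on $\{w:|u|<1/\theta\}$. It is also injective there, since $\Phi$ determines $u$ and then $w$. The formula for $\Phi^2$ shows that $\Phi$ maps $\{w:|u|\le1\}$ onto the closed unit disk, boundary onto boundary.

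The points $\mu=\infty$ and $\mu=0$ correspond to $\Phi=\sqrt\theta$ and $\Phi=-\sqrt\theta$. We can therefore take $\Psi=(\Phi-\sqrt\theta)/(1-\sqrt\theta\,\Phi)$, whose modulus at $\mu=0$ is $\varrho(\theta)$. ∎

**Theorem 5 (Below the threshold).** *Fix $a,\tau>0$, $0<\theta<1$ and $\rho>\varrho(\theta)$. There are constants $b_0$ and $C$ such that the following holds for $b\ge b_0$ and $\beta=\theta^{1/3}\beta_*$. Every system in the class (3) with normal $A_0$, and every symmetric $W$, satisfy*
$$r_k\le C\sqrt n\,\rho^k\,\|W\|\qquad\text{for all }k\ge0 .$$

*Proof.* Choose $\theta'\in(\theta,1)$ with $\varrho(\theta')<\rho$, and let $|\mu-1|^2\ge4\theta'|\mu|$. Then $|\mu-1|$ is bounded away from zero. The equation $(\mu-\hat P)(x,y)=(f,g)$ is equivalent to
$$\big((\mu-1)^2-\mu\mathcal N\mathcal M\big)x=(\mu-1)f+\mathcal Ng,\qquad y=\frac{g+\mathcal Mx}{\mu-1}.$$
By Lemma 3,
$$\|\mu\mathcal N\mathcal M\|\le\big(\theta/\theta'+O(1/b)\big)|\mu-1|^2 .$$
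A Neumann series therefore bounds $\|(\mu-\hat P)^{-1}\|_*$ uniformly for large $b$. Since $\|P-\hat P\|_*\to0$, the same holds for $P$.

Cauchy's formula on $\partial\Omega_{\theta'}$ now gives $\|p(P)\|_*\le C\max_{\Omega_{\theta'}}|p|$ for every polynomial $p$. By Lemma 4, some $p\in\mathbb P_k$ has $\|p(P)\|_*\le C\rho^k$.

For large $b$, (5) gives $\|e^{-hA}\Pi_f\|\le e^{-hb/2}\le\eta\le1$. Hence $\|R_0\|_*\le\|W\|/(2a)$ and $\|X\|_F\le2\sqrt n\,\|X\|_*$, which completes the proof. ∎

## 4. Lower bounds

### 4.1. An example with one stiff mode

Let $n=m+2$, and let $J_m$ be the $m\times m$ matrix with ones on the superdiagonal and zeros elsewhere. Consider
$$A_0=-\operatorname{diag}(b,a,\dots,a),\qquad A_1=\beta\begin{bmatrix}0&1&\\1&0&\\&&J_m\end{bmatrix},\qquad W=(e_2+e_3)(e_2+e_3)^T.\tag{12}$$
This system belongs to the class (3). In the stiff limit $\beta\to0$, so the system is exponentially stable for large $b$.

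**Theorem 6 (Sharpness).** *Fix $a,\tau,\theta>0$ and consider (12) with $\beta=\theta^{1/3}\beta_*$.*

*(a) If $\theta<1$ and $0<\rho<\varrho(\theta)$, there are $b_0,\gamma>0$ such that*
$$r_k\ge\gamma\,(\beta/b)\,\rho^k\,r_0\qquad\text{for }b\ge b_0,\quad 1\le k\le\gamma n .$$

*(b) If $\theta>1$, there are $b_0,\gamma>0$ such that*
$$r_k\ge\tfrac23\,r_0\qquad\text{for }b\ge b_0,\quad 1\le k\le\gamma n .$$

*Proof.* Constants in this proof do not depend on $b$, $n$, $k$ or $p$. We have $R_0=e^{-ha}W/(2a)$. We rescale $W$ so that $R_0=(e_2+e_3)(e_2+e_3)^T$ and $r_0=2$.

*Reduction to a $4\times4$ symbol.* Partition $X$ into blocks of sizes $2$ and $m$, and let $\pi(X):=(X_{[12]},X_{[21]}^T)$ collect the off-diagonal blocks. Transposing $X$ swaps the two components of $\pi(X)$. For $M=\operatorname{diag}(M_1,M_2)$ we have
$$\pi(XM)=(X_{[12]}M_2,\ M_1^TX_{[21]}^T).$$
Formulas (8) and (9) are built from these two operations.

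Identify a row $(u_1,\dots,u_m)$ with $\sum_ju_j\zeta^{j-1}$ modulo $\zeta^m$. Right multiplication by $J_m$ is then multiplication by $\zeta$. Consequently, $\pi(p(P)R_0)$ consists of the first $m$ Taylor coefficients of the corresponding quantity for the $3\times3$ system in which $J_m$ is replaced by the scalar $\zeta$.

For that system we use the coordinates
$$\xi=(X_{23},\ -X_{31}/\eta,\ X_{32}-X_{23},\ X_{13})^T .$$
In these coordinates $\pi(R_0)=e_1$, and $P$ acts by a $4\times4$ matrix $F(\zeta)$ that is entire in $\zeta$. For $b>2a$ only the first column is fast. On matrices with zero diagonal blocks, (11) and (5) give
$$\mathcal Mx=-\frac b{a+b}\,x_{23}\,e_3e_1^T,\qquad \mathcal Ny=-\frac b{a+b}\,4\theta\zeta\,y_{31}\,(e_2e_3^T+e_3e_2^T).$$
By Lemma 3, uniformly for $|\zeta|\le1$,
$$F(\zeta)\to F_\infty(\zeta):=\operatorname{diag}\left(\begin{bmatrix}1+4\theta\zeta&4\theta\zeta\\1&1\end{bmatrix},\,I_2\right).\tag{13}$$

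*Placing an eigenvalue.* For $\mu\ne0,\pm1$, put $\zeta_\infty(\mu):=(\mu-1)^2/(4\theta\mu)$. The matrix $F_\infty(\zeta_\infty(\mu))$ has eigenvalues $\mu,1/\mu,1,1$, and
$$e_1^T\,p\big(F_\infty(\zeta_\infty(\mu))\big)\,e_1=\frac{\mu p(\mu)+p(1/\mu)}{1+\mu}.\tag{14}$$
By the Cayley–Hamilton theorem for the leading block, it suffices to check (14) for $p=1$ and $p=z$.

Let $\Gamma\subset\mathbb C\setminus\{0,\pm1\}$ be compact, with $\max_\Gamma|\zeta_\infty|<\sigma<1$. We have
$$\det(\mu I-F_\infty(\zeta))=4\theta\mu(\mu-1)^2\big(\zeta_\infty(\mu)-\zeta\big).$$
By (13) and Rouché's theorem, for large $b$ and each $\mu\in\Gamma$ there is a point $\zeta_b(\mu)$ with $|\zeta_b(\mu)|\le\sigma$ such that $\mu$ is an eigenvalue of $F(\zeta_b(\mu))$. Moreover $\zeta_b\to\zeta_\infty$ uniformly on $\Gamma$. For large $b$ this eigenvalue is simple, and its spectral projector $E_b(\mu)$ converges uniformly to that of $F_\infty(\zeta_\infty(\mu))$. In particular, $e_1^TE_b(\mu)e_1\to\mu/(1+\mu)$.

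*Truncation.* For $p\in\mathbb P_k$, let $f(\zeta):=p(F(\zeta))e_1$, and let $f_m$ be the sum of the first $m$ terms of its Taylor series. Suppose that $|p|\le K$ on some fixed disk. Cauchy's estimates for $p$ give $\|f\|\le C^{k+1}K$ on $|\zeta|\le1$. Cauchy's estimates for $f$ then give
$$\max_{|\zeta|\le\sigma}\|f-f_m\|\le C^{k+1}\sigma^mK .\tag{15}$$
By choosing $\gamma$ small, we can make $C^{k+1}\sigma^m$ as small as we wish for all $1\le k\le\gamma n$.

*Proof of (a).* Choose $\theta'<\theta$ with $\varrho(\theta')=\rho$. Take $\Gamma=\partial\Omega_{\theta'}$ and $K=\max_\Gamma|p|=\max_{\Omega_{\theta'}}|p|$. The identity
$$e_1^TE_b(\mu)f(\zeta_b(\mu))=p(\mu)\,e_1^TE_b(\mu)e_1$$
gives $K\le C\max_{|\zeta|\le\sigma}\|f\|$. For small $\gamma$, the error (15) can be absorbed into the left-hand side. The coefficients of $f_m$ are the $\xi$-coordinates of $\pi(p(P)R_0)$, so the Cauchy–Schwarz inequality yields
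$$K\le C\max_{|\zeta|\le\sigma}\|f_m\|\le C\eta^{-1}\|p(P)R_0\|_F .$$
Lemma 4 gives $K\ge\rho^k$, which proves (a).

*Proof of (b).* Since $\theta>1$, we can choose $d>1$ with $(1+d)^2<4\theta d$. Take $\Gamma=\{|\mu|=d\}$, and let $\|\cdot\|_\Gamma$ be the root mean square norm on $\Gamma$. Fix $d'\in(1,d)$. Then $|p|\le C\|p\|_\Gamma$ on $|z|\le d'$.

Let $\ell:=e_1+e_3/2$, so that $\ell^T\xi=(X_{23}+X_{32})/2$. Write
$$Q(\zeta):=\ell^Tf_m(\zeta)=\sum_{j<m}Q_j\zeta^j,\qquad \nu^2:=\sum_j|Q_j|^2 .$$
Then
$$\|p(P)R_0\|_F\ge\sqrt2\,\nu .\tag{16}$$

For large $b$, the other three eigenvalues of $F=F(\zeta_b(\mu))$ lie in $|z|<d'$. Thus
$$p(F)=p(\mu)E_b(\mu)+\frac1{2\pi i}\oint_{|z|=d'}p(z)(z-F)^{-1}dz .$$
We compare this with the same formula for $F_\infty(\zeta_\infty(\mu))$ and use (14). Uniformly in $p$ and $\mu\in\Gamma$,
$$\ell^Tf(\zeta_b(\mu))=\frac{\mu p(\mu)+p(1/\mu)}{1+\mu}+o(1)\big(|p(\mu)|+\|p\|_\Gamma\big).$$
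We replace $f$ by $f_m$ using (15). We then replace $\zeta_b$ by $\zeta_\infty$, using $|Q'|\le C\nu$ on $|\zeta|\le\sigma$. For any $\epsilon\in(0,1/4]$, taking $b$ large and $\gamma$ small gives
$$\big|(1+\mu)Q(\zeta_\infty(\mu))-\mu p(\mu)-p(1/\mu)\big|\le\epsilon\big(|p(\mu)|+\|p\|_\Gamma+\nu\big),\qquad\mu\in\Gamma.\tag{17}$$

The function $\mu p(\mu)$ contains only positive powers of $\mu$, and $p(1/\mu)$ contains only nonpositive powers. They are therefore orthogonal on $\Gamma$, and their sum has norm at least $\|p\|_\Gamma$. Since $|Q|\le C\nu$ on $|\zeta|\le\sigma$, (17) implies $\|p\|_\Gamma\le C\nu$, with $C$ independent of $\epsilon$.

Next we take mean values over $\Gamma$ in (17). The mean of $\mu p(\mu)+p(1/\mu)$ is $p(0)=1$. The mean of $(1+\mu)(\mu-1)^{2j}\mu^{-j}$ is $(-1)^j\mathrm{Cat}_j$, where
$$\mathrm{Cat}_j=\binom{2j}{j}-\binom{2j}{j-1}=\frac1{j+1}\binom{2j}j$$
is the $j$th Catalan number. Hence
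$$1\le\Big|\sum_jQ_j\frac{(-1)^j\mathrm{Cat}_j}{(4\theta)^j}\Big|+C\epsilon\nu\le\nu\bigg[\Big(\sum_{j\ge0}\frac{\mathrm{Cat}_j^2}{16^j}\Big)^{1/2}+C\epsilon\bigg].$$
From $\binom{2j}j\le4^j/\sqrt{\pi j}$ we obtain
$$\sum_{j\ge0}\frac{\mathrm{Cat}_j^2}{16^j}\le1+\frac1{16}+\frac1{64}+\frac1\pi\sum_{j\ge3}\frac1{(j-1)j(j+1)}=\frac{69}{64}+\frac1{12\pi}<\frac98 .$$
For small $\epsilon$ it follows that $\nu^2\ge8/9$. By (16), $r_k\ge4/3=\frac23r_0$. ∎

To combine the two theorems, define the *worst-case convergence factor* for given $a,b,\beta,\tau$ as the infimum of all $\rho$ for which a bound
$$r_k\le Cn^C\rho^k\|W\|$$
holds for all $n$, $k$, $W$ and all systems in (3) with normal $A_0$. Here $C$ may depend on $a,b,\beta,\tau$ and $\rho$. Take $k=\lfloor\gamma n\rfloor$ and $n\to\infty$ in Theorem 6, and compare with Theorem 5. In the stiff limit, the factor tends to $\varrho(\theta)$ if $\theta<1$ and eventually equals $1$ if $\theta>1$.

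Part (b) also holds for the unpreconditioned residual. If $R=R_0-P(X)$, then $L_c(X)+W=-T(Re^{hA})$. For $j\ge3$, the $(2,j)$ entry of its symmetric part is $ae^{ha}(R_{2j}+R_{j2})$, a fixed multiple of $Q_{j-3}$. The proof therefore gives $\|L_c(X)+W\|_F\ge\frac23\|W\|_F$ for every $X$ in the Krylov space.

The same example limits other preconditioners built from the delay-free part.

**Corollary 7.** *Fix $a,\tau,\theta>0$, let $b$ be sufficiently large, and let $A_0=-\operatorname{diag}(b,a,a)$. For any invertible linear operators $M_1,M_2$ on $\mathbb R^{3\times3}$, there is a matrix $A_1$ with $\|A_1\|\le\theta^{1/3}\beta_*$ such that $\kappa(M_1L_cM_2)\ge4\theta$.*

*Proof.* Let $K_0$ be the operator $M_1L_cM_2$ for $A_1=0$. Let $K_1$ be the same operator for the $3\times3$ system above with $\zeta=1$. Then $K_0^{-1}K_1$ is similar to $P$.

By (13), $P$ has eigenvalues tending to $\mu$ and $1/\mu$, where $\mu+1/\mu=2+4\theta$ and $\mu>1+4\theta$. Hence $\kappa(K_0)\kappa(K_1)\ge\kappa(K_0^{-1}K_1)\ge(4\theta)^2$ for large $b$. ∎

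### 4.2. A large-scale example: the heat equation

Consider the partial delay-differential equation
$$v_t(x,t)=v_{xx}(x,t)+\alpha\,v(x,t-\tau),\qquad v(0,t)=v(1,t)=0 .$$
We discretize it with mesh size $1/N$, where $N=n+1$, and observe the first grid point. This gives
$$A_0=N^2\operatorname{tridiag}(1,-2,1),\qquad A_1=\alpha I,\qquad W=e_1e_1^T .\tag{18}$$
The eigenvalues of $A=-A_0$ are $\lambda_j=4N^2\sin^2\frac{j\pi}{2N}$, $j=1,\dots,n$. They satisfy
$$\lambda_1\ge8,\qquad4j^2\le\lambda_j\le\pi^2j^2,\qquad\lambda_{j+1}-\lambda_j=4N^2\sin\tfrac{\pi}{2N}\sin\tfrac{(2j+1)\pi}{2N}\ge12 .\tag{19}$$
For $|\alpha|<8$, the system is therefore exponentially stable on every grid and for every delay.

**Theorem 8 (Stagnation for the heat equation).** *Fix $0<|\alpha|<8$ and consider (18). For every $\tau>0$ there is a constant $C=C(\alpha,\tau)$ such that*
$$r_k\ge(1-C/n)\,r_0\qquad\text{for }k\le n/2 .$$
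*For every $\tau>0$ outside a set of Hausdorff dimension zero, such a bound holds for all $k\le n^2/4$.*

*Proof.* We show that $P$ has many exponentially large eigenvalues. Keeping the residual bounded at all of them forces the residual polynomial to be almost $1$ on the modes that carry $R_0$. We may assume that $N$ is large, and constants may depend on $\alpha$ and $\tau$.

*Block structure.* An orthogonal change of basis leaves $r_k$ unchanged. We may thus take $A=\operatorname{diag}(\lambda_j)$ and
$$(R_0)_{ij}=\frac{w_iw_j\,e^{-h\lambda_j}}{\lambda_i+\lambda_j},\qquad w_i=\sqrt{2/N}\,\sin\frac{i\pi}N .\tag{20}$$
For a pair $(i,j)$, set
$$s=\frac{\lambda_i+\lambda_j}2,\qquad D=\lambda_j-\lambda_i,\qquad E=e^{hD},\qquad\omega=\sqrt{s^2-\alpha^2},\qquad\chi=\frac\alpha{2s},$$
$$\phi_\pm=e^{-hs}\Big(\cosh h\omega\pm\frac s\omega\sinh h\omega\Big),\qquad\psi=e^{-hs}\,\frac\alpha\omega\sinh h\omega .$$
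The numbers $\chi,\phi_\pm,\psi$ are $O(1)$, and $\phi_+\phi_-+\psi^2=e^{-2hs}$.

In (6), the entry $(Z_1)_{ij}$ is coupled only to $(Z_2)_{ji}$. Solving this $2\times2$ system gives
$$Z_1(h)_{ij}=e^{h\lambda_i}(\phi_-X_{ij}+\psi X_{ji}),\qquad Z_2(h)_{ji}=e^{h\lambda_i}(\phi_+X_{ji}-\psi X_{ij}).$$
By (9), for $i<j$ the operator $P$ acts on $(X_{ji},X_{ij})^T$ through the matrix
$$P^{(ij)}=\begin{bmatrix}\phi_+-\chi\psi&-\psi-\chi\phi_-\\-\psi-\chi\phi_-&\phi_+-\chi\psi\end{bmatrix}-\chi\begin{bmatrix}E\phi_-&E\psi\\ \psi/E&\phi_-/E\end{bmatrix}.\tag{21}$$
On each diagonal entry it acts as a scalar of size $O(1)$.

The coefficient of $E$ in $\det P^{(ij)}$ is $-\chi(\phi_+\phi_-+\psi^2)=-\chi e^{-2hs}$. Since $E\le e^{2hs}$, the determinant is $O(1)$. Furthermore,
$$\phi_-=-\frac{s-\omega}{2\omega}e^{-h(s-\omega)}+O(e^{-2hs}),\qquad s-\omega=\frac{\alpha^2}{s+\omega}.$$
Hence both the $(1,1)$ entry and the trace of $P^{(ij)}$ equal $\operatorname{sign}(\alpha)e^{x_{ij}}+O(1)$, where
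$$x_{ij}=h\nu_{ij}+g(s),\qquad\nu_{ij}=D-\frac{\alpha^2}{s+\omega},\qquad g(s)=\log\frac{|\alpha|^3}{4s\omega(s+\omega)} .\tag{22}$$

*Large eigenvalues.* Let
$$\mathcal I:=\{(i,j):\lambda_j\ge2\lambda_i+\delta N^2\}.$$
As $N\to\infty$ and then $\delta\to0$, the ratio $|\mathcal I|/n^2$ tends to
$$\frac4{\pi^2}\int_0^{\pi/2}\arcsin\frac{\sin v}{\sqrt2}\,dv\ge\frac{2\sqrt2}{\pi^2}>\frac14 .$$
Fix $\delta\in(0,1]$ such that $|\mathcal I|\ge n^2/4$ for large $N$. The set $\mathcal I$ then also contains all pairs $(1,j)$ with $j\ge N/2$, and there are at least $n/2$ of these.

Put $\Lambda:=e^{h\delta N^2}$. On $\mathcal I$ we have $\delta N^2/2\le s\le4N^2$ and
$$e^{x_{ij}}\ge C^{-1}N^{-6}E\ge C^{-1}N^{-6}e^{h\lambda_i}\Lambda .\tag{23}$$
Thus $P^{(ij)}$ has real eigenvalues $\mu_{ij}=\operatorname{sign}(\alpha)e^{x_{ij}}+O(1)$ and $\mu'_{ij}=O(1)$.

Let $p\in\mathbb P_k$ attain $r_k$, and write $p(z)=1-zq(z)$. The first row $\ell^T$ of $P^{(ij)}-\mu_{ij}'I$ is a left eigenvector for $\mu_{ij}$. It has the form
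$$\ell^T=\big(\mu_{ij}+O(1),\ O(E)\big),$$
so $\|\ell\|=O(N^6|\mu_{ij}|)$. By (20), the corresponding block of $R_0$ is $u\,(1,1/E)^T$ with $u\ge N^{-5}e^{-h\lambda_i}$. Its product with $\ell^T$ is $u(\mu_{ij}+O(1))$. Since $r_k\le r_0\le1$, we obtain $|p(\mu_{ij})|=O(N^{11}e^{h\lambda_i})$. By (23),
$$|q(\mu_{ij})|=O(N^{17}/\Lambda)\qquad\text{for }(i,j)\in\mathcal I .\tag{24}$$

*Separation.* Let $y_{ij}:=\log|\mu_{ij}|=x_{ij}+O(\Lambda^{-1/2})$. In the range of $s$ under consideration, the derivative of $x_{ij}$ with respect to $\lambda_j$ is $h+O(N^{-2})$. By (19), for fixed $i$ the numbers $y_{ij}$ are therefore at least $10h$ apart.

We claim that for $h$ outside a set of Hausdorff dimension zero, and for large $N$, all the numbers $y_{ij}$ with $(i,j)\in\mathcal I$ are at least $e^{-\sqrt N}$ apart. Take two distinct pairs, and mark the quantities of the second by primes.

Suppose first that $|\nu-\nu'|<N^{-3}$. Then $|D-D'|=O(N^{-2})$, so (19) gives $|s-s'|\ge8$. The function $g$ is decreasing, with derivative at most $-1/s$. Hence $|g(s)-g(s')|\ge2N^{-2}$ and $|x-x'|\ge N^{-2}$.

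Suppose next that $|\nu-\nu'|\ge N^{-3}$. Since $\nu$ and $g$ do not depend on $h$, the values of $h$ with $|x-x'|\le2e^{-\sqrt N}$ lie in an interval of length at most $4N^3e^{-\sqrt N}$. There are at most $N^4$ such intervals for each $N$, and
$$\sum_NN^4\big(4N^3e^{-\sqrt N}\big)^t<\infty\qquad\text{for every }t>0 .$$
The set of $h$ covered for infinitely many $N$ thus has Hausdorff dimension zero. This proves the claim.

*Interpolation.* For the first assertion of the theorem, use the nodes $\mu_{1j}$ with $(1,j)\in\mathcal I$. For the second, use all the nodes from $\mathcal I$. In either case there are at least $k$ distinct nodes. As $\deg q<k$, Lagrange's formula gives
$$q(z)=\sum_\mu q(\mu)\prod_{\tilde\mu\ne\mu}\frac{1-z/\tilde\mu}{1-\mu/\tilde\mu}.$$

All nodes have modulus at least $\Lambda^{1/2}$. For $|z|\le\Lambda^{1/4}$, each product of numerators therefore has modulus at most $(1+\Lambda^{-1/4})^{N^2}\le2$.

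All nodes have the same sign, so $|1-\mu/\tilde\mu|\ge1-e^{-|y-\tilde y|}$. Group the nodes $\tilde\mu$ by their first index. Within one group and on each side of $y$, the nearest node contributes a factor of at least $\frac12e^{-\sqrt N}$. The remaining nodes on that side together contribute at least $\prod_{l\ge1}(1-e^{-10hl})>0$. There are fewer than $N$ groups, so each product of denominators has modulus at least $e^{-O(N^{3/2})}$.

Together with (24), this gives $|q(z)|\le\Lambda^{-1/2}$ for $|z|\le\Lambda^{1/4}$. Hence
$$|p(z)-1|\le\Lambda^{-1/4}\qquad\text{for }|z|\le\Lambda^{1/4}.\tag{25}$$

*The smooth modes.* Let $\Pi$ project onto the modes with $\lambda_i\le\delta N^2/8$. By (21), $P$ commutes with $X\mapsto\Pi X\Pi$. On the range of this map its norm, induced by $\|\cdot\|_F$, is $O(\Lambda^{1/8})$. Cauchy's estimates and (25) give $\|p(P)-I\|\le2\Lambda^{-1/4}$ there. Therefore
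$$r_k\ge(1-2\Lambda^{-1/4})\,\|\Pi R_0\Pi\|_F .$$

Finally, (19), (20) and $w_i\le iw_1$ give
$$0<(R_0)_{ij}\le C\,\frac ji\,e^{-4hj^2}\,(R_0)_{11}.$$
The entries removed by $\Pi$ have $\max(i,j)\ge N/C$. Summing their squares gives $\|R_0-\Pi R_0\Pi\|_F^2\le Cr_0^2/N$, and the theorem follows. ∎

For $n^2/4$ steps of full GMRES, the standard orthogonalization alone takes on the order of $n^6$ operations. This is also the order of the cost of Gaussian elimination on a dense $n^2\times n^2$ system.

## 5. Concluding remarks and outlook

We have located the size of $A_1$ at which T-Sylvester preconditioning stops working for stiff normal systems, including the leading constant, and we have found the worst-case convergence factor below that size. The threshold depends on the real parts of the eigenvalues of $A_0$ and not on their imaginary parts. This is consistent with both observations in [7]. Refining the grid for a damped wave equation leaves the real parts fixed, whereas for a diffusion equation it drives $\beta_*$ to zero exponentially fast.

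The lower bounds hold with exact arithmetic and exact integration of (6), for every $c\ne0$. A more accurate integrator or a faster T-Sylvester solver therefore does not remove them. They are bounds for the method, and they do not say that (2) is hard: the heat example can be solved by diagonalization. Corollary 7 shows that keeping the condition number bounded well beyond the threshold requires a preconditioner that uses $A_1$, or a formulation other than $L_c$.

Three questions remain open. We have not treated the critical case $\theta=1$. For nonnormal $A_0$, Theorems 2 and 6 determine the threshold only up to a factor depending on $a$ and $\tau$. We also do not know whether the exceptional set of delays in Theorem 8 can be removed.

## Appendix A. Technical bounds

*Proof of Lemma 3.* Constants depend only on $a,\tau,\theta$, and $b$ is large. Normality gives, for $t\ge0$,
$$\|e^{tA}\Pi_s\|\le e^{tb/2},\qquad\|e^{-tA}\Pi_f\|\le e^{-tb/2}.$$
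Hence $\|\mathcal S(Y)\Pi_f\|$ and $\|\Pi_f\mathcal S(Y)\|$ are at most $2\|Y\|/b$. By (5), $\beta\eta^2e^{hb}=8a\theta e^{ha}$ is constant, and the quantities
$$\beta,\qquad\beta^2e^{hb/2},\qquad\eta^{-1}e^{-hb/2}\tag{26}$$
tend to zero faster than every power of $1/b$.

*The norms of $\mathcal M$ and $\mathcal N$.* The bounds above give $\|\mathcal M\|\le2$. Since $y^T=\Pi_fy^T$, they also give $\|H(y)\|\le2\eta e^{hb}\|y\|$. Therefore
$$\|\mathcal N\|\le\eta\,(\beta/a)\,2\eta\,e^{h(b-a)}=16\theta .$$

*The norm of $\mathcal N\mathcal M$.* By (11), $\mathcal N\mathcal Mx=Ye^{-hA}\Pi_s$, where $Y=\mathcal S(B^TH_1+H_1^TB)$ and
$$H_1=\int_0^\infty\!\!\int_0^\infty K_{s,u}Be^{-uA}\,ds\,du,\qquad K_{s,u}=e^{(h-s-u)A^T}\Pi_fB^Txe^{-sA}.$$
Note that $K_{s,u}=\Pi_fK_{s,u}\Pi_s$. As $Y=Y^T$, the Takagi factorization [5] gives $\|Y\|=\max|v^TYv|$ over complex unit vectors $v$. For such a vector, put $z(t)=Be^{-tA}v$. Then
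$$v^TYv=2\iiint z(t)^TK_{s,u}\,z(t+u)\,dt\,ds\,du,$$
with all three integrals over $[0,\infty)$. For every $u\ge0$,
$$2\int_0^\infty\|\Pi_fz(t)\|\,\|\Pi_sz(t+u)\|\,dt\le\int_0^\infty\big(\|\Pi_fz(t)\|^2+\|\Pi_sz(t)\|^2\big)dt\le\frac{\beta^2}{2a}.$$
Moreover,
$$\iint\|K_{s,u}\|\,ds\,du\le\beta\|x\|\int_0^\infty w\,\|e^{(h-w)A}\Pi_f\|\,dw\le\beta\|x\|\Big(\frac{e^{hb}}{b^2}+O(1)\Big).$$
Thus
$$\|\mathcal N\mathcal M\|\le\frac{\beta^3e^{h(b-a)}}{2ab^2}+O(\beta^3)=4\theta+O(1/b).$$

*An expansion of $Z_1$.* Let $X=x+\eta y$ with $\|X\|_*\le1$, so that $\|X\|\le2$. Eliminating $Z_2$ from (8) gives $Z_1=G_0+G_1-\mathcal VZ_1$, where
$$G_0(t)=Xe^{-tA},\qquad G_1(t)=\int_0^te^{sA^T}X^TBe^{-(t-s)A}\,ds,$$
$$(\mathcal VZ)(t)=\int_0^t\!\!\int_0^se^{(s-u)A^T}B^TZ(u)Be^{-(t-s)A}\,du\,ds .$$
Direct integration gives
$$\|G_1(t)\|\le2\eta e^{tb/2}+\eta^2e^{tb},\qquad\|(\mathcal VG_0)(t)\|\le2\eta^2e^{tb}.$$
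In the norm $\max_{[0,h]}e^{-tb}\|Z(t)\|$, the operator $\mathcal V$ has norm at most $h^2\beta^2$, and $G_1-\mathcal VG_0$ has norm $O(\eta)$. Since $Z_1-G_0=(I+\mathcal V)^{-1}(G_1-\mathcal VG_0)$, it follows that
$$Z_1(t)=G_0(t)+G_1(t)-(\mathcal VG_0)(t)+O(\eta\beta^2e^{tb}).\tag{27}$$
Using $\beta^2\le\eta$ and $\eta e^{hb/2}\ge1$, we obtain
$$\|Z_1(t)-G_0(t)\|=O\big(\eta^2e^{(h+t)b/2}\big),\qquad\|Z_1(h)\|=O(1/\beta).\tag{28}$$

*The fast columns.* Multiply the second line of (9) by $\eta^{-1}\Pi_f$ from the right. By (28), the last term becomes $O(\eta^{-1}e^{-hb/2})$. Replacing $Z_1$ by $G_0$ in the integral changes the result by $O(b\eta^2e^{hb/2})$. Both errors are $O(1/b)$ by (26). By (7), what remains is
$$y-\eta^{-1}\mathcal S(X^TB)\Pi_f+O(e^{-hb/2})=y'+O(\eta),\qquad y':=y+\mathcal Mx .$$

*The slow columns.* By (28), the integral in (9) is $O(\beta+\beta\eta^2e^{hb}/b)=O(1/b)$. It remains to evaluate $Z_1(h)$. By (7),
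$$(G_1-\mathcal VG_0)(h)=\int_0^hG(s)Be^{-(h-s)A}\,ds,$$
where
$$G(s)=e^{sA^T}\big(X-\mathcal S(X^TB)\big)^T+\mathcal S(B^TX)e^{-sA}.$$
The fast columns of $X-\mathcal S(X^TB)$ are $\eta y'+O(\eta^2)$, and its slow columns are $O(1)$. Since $\eta^2e^{hb}\le e^{hb/2}$,
$$G(s)=\eta\,e^{sA^T}y'^T+O(e^{hb/2}).$$
Another application of (7) gives
$$\int_0^he^{sA^T}y'^TBe^{-(h-s)A}\,ds=H(y')-\mathcal S(y'^TB)e^{-hA}.$$
At $t=h$, the term $G_0$ and the remainder in (27) are $O(b)$. Therefore
$$Z_1(h)=\eta H(y')+O(\beta e^{hb/2}).$$
Substituting this into (9) and using (26), we find
$$P(X)\Pi_s=x+\mathcal Ny'+O(\beta^2e^{hb/2})+O(1/b)=x+\mathcal Ny'+O(1/b).$$
Together with the estimate for the fast columns, this proves $\|P-\hat P\|_*=O(1/b)$. ∎
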